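\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\herm}{^{\rm H}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sv}{{\bf v}}
\newcommand{\wt}{{\bf w}}
\newcommand{\xx}{{\bf x}}
\newcommand{\ev}{\boldsymbol{\xi}}
\newcommand{\adm}{\mathcal{A}}

\title{Minimax mean notch depth of adaptive beamformers for a single
plane wave interferer on a uniform linear array}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An adaptive beamformer must learn where to put its notch from $L$ noisy snapshots. For the diagonally loaded MVDR beamformer, existing models predict that the mean notch deepens by 10 dB per decade of snapshots. This paper determines how deep a notch the best beamformer can form. The setting is a calibrated uniform linear array, one Gaussian plane wave interferer outside a guard sector, white noise, and a floor on the white noise gain. The criterion is the mean notch depth at the worst interferer direction. For a fixed array that can afford a zero of order $k_*\ge1$ and no higher, and an interferer to noise ratio (INR) of at least one, the best depth is of order $(L\cdot{\rm INR})^{-\min(L,k_*)}$, up to a logarithm when $L=k_*$. For long arrays with known INR and a guard sector of more than logarithmically many beamwidths, the best depth in dB is found to leading order, with sharp constants. In the random matrix regime with a fixed guard sector, the gain in dB over the best fixed taper is asymptotically linear in $L$, and its slope is a Kullback--Leibler divergence. If the wavefront is known only approximately, no beamformer improves on 10 dB per decade in the worst case.
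\end{abstract}

\section{Introduction}
\label{sec:intro}
The notch depth of a beamformer is the fraction of an interferer's power that reaches the output. An adaptive beamformer (ABF) that knew the interferer direction could make this fraction zero. In practice the direction is inferred from $L$ snapshots on $N$ sensors, and the notch is slightly misplaced. The leakage that remains matters when the interferer becomes louder after training, or when the output is integrated for a long time.

The mean notch depth is well understood for particular ABFs. Richmond \cite{richmond} derived the beampattern statistics of the minimum variance distortionless response (MVDR) beamformer computed from a sample covariance matrix. Wage and Buck \cite{wage} studied dominant mode rejection. Tuladhar, Buck and Wage \cite{tbw} used random matrix theory (RMT) to model the diagonally loaded (DL) MVDR beamformer, and displayed the result as Bode plots. In the practical range of their model, the notch deepens by 10 dB per decade of snapshots. For strong interferers it also deepens by 10 dB per decade of interferer to noise ratio (INR), compared with 20 dB for the ensemble beamformer.

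Other work improves the notch by using the plane wave structure. Gershman et al.\ \cite{gershman} broaden it with data dependent derivative constraints. The unit circle \cite{ucmvdr} and double zero \cite{dz} MVDR beamformers act directly on the zeros of the array polynomial. The idea that a multiple zero tolerates a direction error comes from this literature, which does not provide bounds that hold for all beamformers. The closest such bound is due to Cheng, Chen and Song \cite{cheng}. They prove that, for a fixed array, the local minimax loss in output signal to interference plus noise ratio (SINR) is asymptotic to a constant times $1/L$. In their problem the plane wave structure improves the constant but not the rate.

This paper asks what the Bode plots of \cite{tbw} look like for the best possible beamformer. We are not aware of an earlier treatment of this question. For notch depth, the plane wave structure changes the rate itself. We consider a calibrated uniform linear array (ULA), a single interferer outside a guard sector, and a floor on the white noise gain (WNG). For a long array with known INR, the optimal gain in dB over a fixed taper is the smaller of two explicit terms, up to the error stated in Theorem~\ref{thm:long}. One term is linear in $L$ and the other is logarithmic. For a fixed array, Theorem~\ref{thm:fixed} gives the exact slopes in snapshots and in INR. For the 50 sensor example of \cite{tbw}, with a WNG loss of at most 3 dB and at least three snapshots, both asymptotic slopes are 30 dB per decade. Proposition~\ref{prop:uncal} shows that 10 dB per decade cannot be beaten in the worst case when the wavefront is uncertain.

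Sec.~\ref{sec:bf} defines the class of beamformers and the minimax notch depth. Sec.~\ref{sec:limits} states and proves the limits. Sec.~\ref{sec:disc} compares them with the DL-MVDR model, and Sec.~\ref{sec:concl} concludes.

\section{The Gain Constrained Beamformer}
\label{sec:bf}
A half wavelength ULA with $N\ge2$ sensors has the steering vector $\sv(\omega)=(e^{\ii n\omega})_{n=0}^{N-1}$, where $\omega=\pi\cos\theta$ is taken modulo $2\pi$. The look direction is $\omega=0$. The interferer lies at an unknown point of
\[
\Omega=[\Delta,2\pi-\Delta],\qquad 0<\Delta\le\pi/2,
\]
so $\Delta$ is the half width of the guard sector. As in \cite{tbw}, the snapshots are
\[
\xx_l=a_l\sv(\omega)+{\bf n}_l,\qquad l=1,\dots,L,
\]
with independent $a_l\sim\mathcal{CN}(0,\sigma_1^2)$ and ${\bf n}_l\sim\mathcal{CN}(0,{\bf I})$. The INR is $\sigma_1^2>0$.

A weight vector $\wt$ is identified with its array polynomial $B(z)=\sum_n w_n^*z^n$, so that $\wt\herm\sv(\omega)=B(e^{\ii\omega})$. Write $\|B\|$ and $\|B\|_1$ for the $\ell^2$ and $\ell^1$ norms of the coefficients. Fix $0<\eta<1$. The admissible beamformers have unit look gain and WNG at least $\eta N$, which is the constraint of \cite{cox}:
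\[
\adm=\{B:\ \deg B<N,\ B(1)=1,\ \|B\|^2\le1/(\eta N)\}.
\]
This set is convex and compact, and $\|B\|_1\le\eta^{-1/2}$ on it. A \emph{rule} is any measurable map from the snapshots to $\adm$. It may depend on every parameter except $\omega$.

\subsection{Notch Depth}
The notch depth is $|B(e^{\ii\omega})|^2$ at the true direction. Its minimax mean is
\[
R_L=\inf_{\rm rules}\ \sup_{\omega\in\Omega}\ \E_\omega|B(e^{\ii\omega})|^2 .
\]
With no snapshots this becomes $R_0=\min_{\adm}\max_\Omega|B|^2$, the sidelobe level of Dolph's problem \cite{dolph} under a WNG constraint. The benefit of adaptation is the ratio $R_0/R_L$.

The INR enters the results through
\begin{equation}
\label{eq:params}
\gamma=N\sigma_1^2,\quad \vartheta=\frac{\gamma}{1+\gamma},\quad
J=\frac{\gamma^2}{1+\gamma},\quad D=\ln(1+\gamma)-\vartheta,\quad \Gamma=e^D-1 .
\end{equation}
Here $D$ is the Kullback--Leibler divergence of a noise-only snapshot relative to a snapshot that contains the interferer. From $D=\sum_{j\ge2}\vartheta^j/j$, $J=\vartheta^2/(1-\vartheta)$ and $\Gamma=(e^{-\vartheta}-1+\vartheta)/(1-\vartheta)$, we have
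\[
\vartheta^2\le2D,\qquad J/3\le\Gamma\le J/2 .
\]

\section{Limits on the Notch Depth}
\label{sec:limits}
This section derives three limits. The first concerns long arrays, the second a fixed array, and the third an uncertain wavefront. All three use moments of Gaussian likelihood ratios, which are collected first.

Let $\E_*$ denote expectation when the snapshots contain only noise. An interferer with steering vector $\sqrt N\ev$, $\|\ev\|=1$, has the likelihood ratio
\[
\Lambda_{\ev}=(1-\vartheta)^L\exp\Big(\vartheta\sum_l|\ev\herm\xx_l|^2\Big).
\]
We write $\Lambda_\omega$ when $\ev=\sv(\omega)/\sqrt N$. The separation of two unit vectors is $s=1-|\ev\herm\ev'|^2$. For plane waves at circular distance $|\omega-\phi|=d/N$,
\[
s=\frac1{N^2}\sum_{n,n'}\Big(1-\cos\frac{(n-n')d}{N}\Big)
=1-\frac{\sin^2(d/2)}{N^2\sin^2(d/2N)} .
\]
These two expressions give
\begin{equation}
\label{eq:sd}
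\frac{\min\{1,d^2\}}{4\pi^2}\le s\le\frac{d^2}{12},\qquad s\ge1-\frac{\pi^2}{d^2}.
\end{equation}
For the first inequality, use the sum when $d\le\pi$, and use $N\sin(\pi/2N)\ge\sqrt2$ when $d>\pi$.

Part (b) of the next lemma bounds Matusita's affinity \cite{matusita}. Part (c) is the Chapman--Robbins argument \cite{chapman}.

\begin{lemma}
\label{lem:lr}
(a) For real $t$ with $1+t(1-t)Js>0$,
\[
\E_*\Lambda_{\ev}^t\Lambda_{\ev'}^{1-t}=(1+t(1-t)Js)^{-L}.
\]
(b) For unit vectors $\ev_1,\dots,\ev_m$ with separations $s_{ij}$,
\[
\E_*\prod_i\Lambda_{\ev_i}^{1/m}\le\prod_{i\ne j}(1+\Gamma s_{ij})^{-L/m^2},
\]
where the product on the right is over ordered pairs.

\noindent(c) If $2Js<1$, every integrable statistic $Y$ satisfies
\[
\E_{\ev}|Y|^2\ge(1-2Js)^L\,|\E_{\ev'}Y|^2 .
\]
For plane waves with $\Gamma d^2\le1$, this applies and the factor is at least $e^{-L\Gamma d^2}$.
\end{lemma}

\begin{proof}
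Let ${\bf Q}=\sum t_i\ev_i\ev_i\herm$ with $\sum t_i=1$. When ${\bf I}-\vartheta{\bf Q}$ is positive definite, the Gaussian integral gives
\[
\E_*\prod_i\Lambda_{\ev_i}^{t_i}=\Big(\frac{1-\vartheta}{\det({\bf I}-\vartheta{\bf Q})}\Big)^L .
\]
In (a) the determinant is $1-\vartheta+\vartheta^2t(1-t)s$. At most one eigenvalue can be nonpositive, so a positive determinant suffices. This proves (a).

In (b) the eigenvalues $\lambda_\nu\ge0$ of ${\bf Q}$ satisfy $\sum\lambda_\nu=1$ and $\sum\lambda_\nu^2=1-\bar s$, where $\bar s=m^{-2}\sum_{i,j}s_{ij}$. Put
\[
\chi(t)=1-(1-t)e^t=\sum_{j\ge2}(j-1)t^j/j! .
\]
Then $0\le\chi(\vartheta\lambda_\nu)\le\lambda_\nu^2\chi(\vartheta)$ and $\chi(\vartheta)=1-e^{-D}$. Hence
\[
e^\vartheta\det({\bf I}-\vartheta{\bf Q})=\prod_\nu\big(1-\chi(\vartheta\lambda_\nu)\big)\ge1-(1-\bar s)(1-e^{-D}).
\]
Dividing by $e^\vartheta(1-\vartheta)=e^{-D}$ shows that the expectation is at most $(1+\Gamma\bar s)^{-L}$. The inequality of arithmetic and geometric means gives (b).

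For (c), apply Cauchy--Schwarz to $\E_{\ev'}Y=\E_{\ev}[Y\Lambda_{\ev'}/\Lambda_{\ev}]$ and use (a) with $t=-1$. For plane waves, $2Js\le\Gamma d^2/2\le1/2$, and $1-u\ge e^{-2u}$ on $[0,1/2]$.
\end{proof}

\subsection{Notch Depth vs Snapshots for a Long Array}
Define
\begin{equation}
\label{eq:G}
k=N\sin(\Delta/2)\sqrt{1-\eta^2},\qquad
G=\min\big\{LD,\ k\ln(1+kL\Gamma)\big\}.
\end{equation}

\begin{theorem}
\label{thm:long}
For every $\eta\in(0,1)$ and $\epsilon>0$ there is a constant $K$ such that
\begin{equation}
\label{eq:main}
\Big|\ln\frac{R_0}{R_L}-G\Big|\le\epsilon(G+k)+K\ln(N+\gamma)
\end{equation}
for all $N$, $\Delta$, $L\ge1$ and $\gamma>0$ with $k\ge K$. Moreover, for large $k$, $\ln(1/R_0)$ lies between two positive multiples of $k$ that depend only on $\eta$. Consequently, if $\eta$ is fixed, $k\to\infty$ and $\ln(N+\gamma)=o(G+k)$, then
\[
\ln(1/R_L)\sim\ln(1/R_0)+G .
\]
\end{theorem}

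The two terms in $G$ describe two ways to fail. With probability about $e^{-LD}$ the snapshots look like noise alone and give no hint of the direction. Otherwise the direction is known approximately, but the WNG constraint pays for only about $k$ zeros with which to cover the uncertainty. The theorem says that no intermediate kind of failure is worse than these two.

The proof first constructs beampatterns with prescribed zeros, then selects the zeros from the data, and finally establishes the converse. In this subsection $c$ and $C$ are positive constants that depend at most on $\eta$, and $C_m$ may also depend on $m$. Their values may change from line to line.

\subsubsection{Beampatterns with prescribed zeros}
Let $A_\ell(z)=(1+z+\dots+z^{\ell-1})/\ell$. We also write $\Omega$ for the arc $\{e^{\ii\omega}:\omega\in\Omega\}$. Note that $N\Delta\le Ck$.

\begin{lemma}
\label{lem:green}
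If $\deg B<N$ and $z$ is within distance $\rho\le\min\{\Delta,1/2\}$ of the arc $\Omega$, then
\[
|B(z)|\le e^{CN\sqrt{\rho\Delta}}\max_\Omega|B| .
\]
Also $e^{-Ck}\le R_0\le1$, and $R_0\le e^{-ck}$ for large $k$.
\end{lemma}

\begin{proof}
The Bernstein--Walsh inequality \cite{saff} states that $|B(z)|\le e^{Ng(z)}\max_\Omega|B|$, where $g$ is the Green function of the complement of the arc with pole at infinity. Let $S(z)=\sqrt{(z-e^{\ii\Delta})(z-e^{-\ii\Delta})}$, cut along the arc, with $S(z)\sim z$ at infinity. Then
\[
g(z)=\ln\frac{|z+1+S(z)|}{2\cos(\Delta/2)},\qquad
|\nabla g(z)|=\frac1{2|z|}\Big|1+\frac{z-1}{S(z)}\Big| .
\]
Let $u$ be the distance from $z$ to the nearer endpoint of the arc. We have $|z-1|\le u+\Delta$ and $|S|^2\ge cu(u+\Delta)$. Thus $|\nabla g|\le C(1+\sqrt{\Delta/u})$ for $|z|\ge1/2$. Integrating along the segment from the nearest point of the arc gives $g(z)\le C\sqrt{\rho\Delta}$.

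Since $g(1)=\ln[(1+\sin(\Delta/2))/\cos(\Delta/2)]\le C\Delta$, the constraint $B(1)=1$ forces $R_0\ge e^{-Ck}$. For the upper bounds, take
\[
N'=\lceil\eta N\rceil,\qquad \ell=\lceil2/\sin(\Delta/2)\rceil,\qquad q=\lfloor(N-N')/\ell\rfloor .
\]
Then $A_{N'}A_\ell^q\in\adm$ and $|A_\ell|\le1/2$ on $\Omega$. So $R_0\le4^{-q}$, and $q\ge ck$ for large $k$.
\end{proof}

Let $\Pi_r$ be the orthogonal projector of $\mathbb C^N$ onto the sequences that are polynomials in $n$ of degree less than $r$. A polynomial with coefficients $\beta_n$ has an $r$-fold zero at $e^{\ii\omega}$ exactly when $\Pi_r(\beta_ne^{\ii n\omega})=0$. The next lemma measures the cost of this condition. It is a least squares counterpart of the approximation theory of incomplete polynomials \cite{saff}. Put $y_n=(2n+1-N)/N$ and $\|f\|_N^2=N^{-1}\sum|f_n|^2$.

\begin{lemma}
\label{lem:proj}
Let $h$ be a smooth function on $\mathbb R$, and put $h_\omega=(h(y_n)e^{\ii n\omega})_n$. Let $N$, $\omega$ and $r$ vary so that $x=N|\sin(\omega/2)|\to\infty$ and $r/x\to\tau\in[0,1)$. Then
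\[
\|\Pi_rh_\omega\|_N^2\to\frac12\int_{1-\tau^2<y^2<1}|h(y)|^2dy .
\]
\end{lemma}

\begin{proof}
With $b_n=n(N-n)$, let
\[
(\mathcal Lf)_n=b_n(f_n-f_{n-1})+b_{n+1}(f_n-f_{n+1}).
\]
This is the difference operator of the discrete Chebyshev polynomials. It is symmetric on $\mathbb C^N$, because $b_0=b_N=0$. It maps $n^j$ to $j(j+1)n^j$ plus lower powers. So $\Pi_r$ is its spectral projector for the eigenvalues below $r^2$.

We have $b_n+b_{n+1}=(N^2(1-y_n^2)-1)/2$ and $|b_{n+1}-b_n|\le N$. Taylor's formula therefore gives, uniformly in $n$,
\[
(\mathcal Lh_\omega)_n=x^2(1-y_n^2)(h_\omega)_n+O(x+1).
\]
Apply this with $h(y)/(1-y^2-\zeta)$ in place of $h$, for a fixed nonreal $\zeta$. The resolvent of $\mathcal L/x^2$ has norm at most $1/|{\rm Im}\,\zeta|$, so
\[
\big\langle h_\omega,(\mathcal L/x^2-\zeta)^{-1}h_\omega\big\rangle_N\to\frac12\int_{-1}^1\frac{|h(y)|^2}{1-y^2-\zeta}\,dy .
\]
The total masses $\|h_\omega\|_N^2$ also converge. Hence the spectral measure of $\mathcal L/x^2$ at $h_\omega$ converges weakly to the image of $\frac12|h|^2dy$ under $y\mapsto1-y^2$. That measure has no atoms, so the mass below $r^2/x^2$ converges to its mass below $\tau^2$.
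\end{proof}

Suppose zeros of order $r\ge1$ are placed at $\phi_1,\dots,\phi_m\in\Omega$, with repetitions allowed. Their total number is $Z=mr$, and their effect is described by
\begin{equation}
\label{eq:W}
W(\omega)=\prod_{i=1}^m\min\Big\{1,\frac{N|\omega-\phi_i|}{Z}\Big\}^{2r}.
\end{equation}

\begin{lemma}
\label{lem:build}
Fix $m$ and $\kappa\in(0,1)$, and let $r=\lfloor\kappa k/m\rfloor$. If $k$ exceeds a constant depending on $m,\kappa,\eta$, then for all $\phi_1,\dots,\phi_m\in\Omega$ there is $B\in\adm$ with
\[
|B(e^{\ii\omega})|^2\le NR_0\,e^{C\sqrt\kappa\,k}\,W(\omega)\qquad(\omega\in\Omega).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: imposing the zeros with WNG to spare.}
Let $\tau=\kappa\sqrt{1-\eta^2}$ and choose $\eta<\eta'<a<a'<\sqrt{1-\tau^2}$. For $\kappa\le1/2$ these numbers can be chosen to depend only on $\eta$. Take a smooth $h\ge0$ with integral one and support in $[-a',-a]$. Use subarrays of $n=\lfloor N/m\rfloor$ sensors, and set
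\[
U(z)=\frac2n\sum_{\nu<n}h\Big(\frac{2\nu+1-n}{n}\Big)z^\nu,\qquad q=\lfloor an\rfloor .
\]
All limits in this step are as $k\to\infty$.

For $0\le j<q$, the coefficients of $z^jU$ sample a translate of $h$ supported in $[-a',a']$. Let $U_{ji}$ be the orthogonal projection of $z^jU$ onto the polynomials of degree less than $n$ with an $r$-fold zero at $e^{\ii\phi_i}$. Then
\[
\|U_{ji}-z^jU\|=o(n^{-1/2})
\]
uniformly in $j$ and $\phi_i$. Indeed, any sequence of parameters has a subsequence along which $j/n$ converges and $r/(n\sin(\phi_i/2))$ converges to a number at most $\tau$. Along it the translates converge uniformly, and the limit in Lemma~\ref{lem:proj} is zero. It follows that $\|U_{ji}-z^jU\|_1\to0$, $U_{ji}(1)\to1$, and eventually $\|U_{ji}\|_1\le2$.

The polynomial $F=q^{-1}\sum_{j<q}\prod_iU_{ji}$ has degree less than $N$, and $F(1)\to1$. By Young's convolution inequality it differs in norm by $o(N^{-1/2})$ from
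\[
F'=q^{-1}\sum_{j<q}z^{mj}U^m .
\]
The coefficients of $U$ in each residue class modulo $m$ sum to $1/m+o(1)$, and so do those of $U^m$. Thus the coefficients of $F'$ lie between $0$ and $(1+o(1))/(mq)$, and their sum tends to one. Hence $\|F'\|^2\le(1+o(1))/(aN)$. For large $k$, the polynomial $B_1=F/F(1)$ therefore satisfies
\[
B_1(1)=1,\qquad \|B_1\|^2\le1/(\eta'N).
\]
Taylor's formula gives $|U_{ji}(e^{\ii\omega})|\le2\min\{1,(n|\omega-\phi_i|)^r/r!\}$. Since $r!\ge(r/e)^r$,
\begin{equation}
\label{eq:B1}
|B_1(e^{\ii\omega})|^2\le e^{CZ}W(\omega).
\end{equation}
As $R_0\ge e^{-Ck}$, this proves the lemma for $\kappa>1/2$.

\emph{Step 2: inserting the zeros into the best fixed taper.}
Let $\kappa\le1/2$, and let $T\in\adm$ attain $R_0$. Put $\ell=\lfloor N/Z\rfloor$. Since $Z\le\kappa N\Delta/2$, we have $\ell\ge2$ and $1/\ell\le\kappa\Delta$.

On the disc $|z|\le1+1/\ell$ we have $|A_\ell^{(j)}|\le e\ell^j$ for $j=0,1,2$. Also $A_\ell'(1)\ge\ell/4$. Hence $|1-A_\ell(z)|\ge\ell|z-1|/8$ when $|z-1|\le c_1/\ell$, for a small absolute constant $c_1$. On the part of the unit circle where $|z-1|\ge c_1/(2\ell)$, \eqref{eq:sd} with $\ell$ sensors gives $1-|A_\ell|^2\ge c$. The derivative bound then yields an absolute constant $c_0\in(0,1/2)$ such that
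\begin{equation}
\label{eq:annulus}
|1-A_\ell(z)|\ge c\quad\text{whenever}\quad\big||z|-1\big|\le c_0/\ell\le|z-1| .
\end{equation}

Let $\mathcal D$ be the union of the open discs of radius $c_0/\ell$ centered at the points $e^{\ii\phi_i}$. Following Hermite's interpolation formula, define
\[
H(z)=\prod_i\big(1-A_\ell(ze^{-\ii\phi_i})\big)^r,\qquad
V(z)=\frac1{2\pi\ii}\oint_{\partial\mathcal D}\frac{T(\zeta)}{H(\zeta)}\,\frac{H(\zeta)-H(z)}{\zeta-z}\,d\zeta .
\]
Both are polynomials of degree less than $N$. By \eqref{eq:annulus}, $|H|\ge e^{-CZ}$ on $\partial\mathcal D$ and on $\Omega\setminus\mathcal D$. On $|z|\le1+1/\ell$ we have $|H'|\le\ell e^{CZ}$. The contour has length at most $2\pi m/\ell$. Lemma~\ref{lem:green} gives $|T|\le\sqrt{R_0}\,e^{C\sqrt\kappa k}$ on $\overline{\mathcal D}$. Since $m\le Z\le\sqrt\kappa k$, there is a number
\[
\mu=\sqrt{R_0}\,e^{C\sqrt\kappa k}
\]
such that $|V|\le\mu$ on $|z|\le1+1/\ell$ and $|T|\le\mu$ on $\Omega\cup\overline{\mathcal D}$.

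By Cauchy's formula, $(T-V)/H$ is analytic in $\mathcal D$. The maximum principle gives $|T-V|\le2\mu e^{CZ}|H|$ there. The same bound holds directly on $\Omega\setminus\mathcal D$. Since $|1-A_\ell(e^{\ii t})|\le\min\{2,\ell|t|\}$,
\begin{equation}
\label{eq:TV}
|T-V|^2\le\mu^2e^{CZ}W\quad\text{on }\Omega .
\end{equation}

It remains to restore the constraints. Take
\[
B=\frac{T-V+tB_1}{1-V(1)+t},\qquad t=\frac{2\sqrt N\mu}{1-\sqrt{\eta/\eta'}} .
\]
Then $B(1)=1$, and the denominator has modulus at least $1-\mu+t\ge1$. Since $\|V\|\le\mu$,
\[
\sqrt{\eta N}\,\|T-V+tB_1\|\le1+\sqrt N\mu+t\sqrt{\eta/\eta'}\le1-\mu+t .
\]
Thus $B\in\adm$. The claimed bound follows from \eqref{eq:B1} and \eqref{eq:TV}.
\end{proof}

\subsubsection{Selecting the zeros from the data}
The obvious choice puts every zero at the maximum likelihood direction. The two point bound in Lemma~\ref{lem:lr}(a) then gives at most the exponent $\ln(1+J/4)$, which is less than $D$. We instead use a list of directions, chosen as weighted Fekete points \cite{saff} with the likelihood as the weight. The points are drawn to directions of high likelihood and repel each other, so they cover competing directions when the data are ambiguous. Put
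\[
G_Z=\min\{LD,\ Z\ln(1+ZL\Gamma)\}.
\]

\begin{lemma}
\label{lem:fekete}
Let $m\ge3$ and $r\ge1$. The points $\phi_1,\dots,\phi_m$ can be chosen from a finite subset of $\Omega$, as measurable functions of the snapshots, so that for every $\omega\in\Omega$,
\[
\ln\E_\omega W(\omega)\le-(1-3/m)G_Z+C_mZ+C_m\ln\big(N(1+L\Gamma)\big).
\]
\end{lemma}

\begin{proof}
Let $\rho=m^{-1}(1+L\Gamma)^{-1/2}$. Take a grid $\Omega'\subset\Omega$ of at most $8N/\rho$ points that comes within $\rho/N$ of every point of $\Omega$. Put
\[
f(\omega,\phi)=\min\Big\{1,\frac{N|\omega-\phi|+\rho}{Z}\Big\}^{2r}.
\]
Choose $(\phi_1,\dots,\phi_m)\in(\Omega')^m$ to maximize
\begin{equation}
\label{eq:fekete}
\prod_i\Lambda_{\phi_i}\prod_{i<j}f(\phi_i,\phi_j),
\end{equation}
breaking ties in a fixed order.

Fix $\omega'\in\Omega'$ and let $Y=\prod_jf(\omega',\phi_j)$. Replacing $\phi_i$ by $\omega'$ cannot increase \eqref{eq:fekete}. Since $0<f\le1$, this gives
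\[
\Lambda_{\omega'}Y\le\Lambda_{\phi_i}\prod_{j\ne i}f(\phi_i,\phi_j)\qquad\text{for each }i .
\]
Take the geometric mean over $i$, bound the selected tuple by the sum over all tuples, and apply $\E_*$. Lemma~\ref{lem:lr}(b) yields
\begin{equation}
\label{eq:union}
\E_{\omega'}Y\le\sum_{(\Omega')^m}\exp\Big(-\frac1{m^2}\sum_{i\ne j}\Psi_{ij}\Big).
\end{equation}
Here a pair at distance $d/N$ with separation $s$ contributes
\[
\Psi=L\ln(1+\Gamma s)+Z\max\Big\{0,\ln\frac{Z^2}{(d+\rho)^2}\Big\}.
\]

We claim that every pair satisfies $\Psi\ge(1-1/m)G_Z-C_mZ$. If $d^2\ge\pi^2m$, then $s\ge1-1/m$ by \eqref{eq:sd}, and concavity gives $\Psi\ge(1-1/m)LD$. Otherwise let $u=\max\{s,1/(1+L\Gamma)\}\le1$. By \eqref{eq:sd}, $(d+\rho)^2\le C_mu$. Also $L\ln(1+\Gamma s)\ge L\ln(1+\Gamma u)-1$. Thus
\[
\Psi+C_mZ\ge L\ln(1+\Gamma u)+Z\ln(Z^2/u).
\]
If $L\le Z$, the right side is at least $L\ln(1/u+\Gamma)\ge LD$. If $L>Z$, Bernoulli's inequality gives $(1+\Gamma u)^{L/Z}\ge1+L\Gamma u/Z$, so the right side is at least $Z\ln(1+ZL\Gamma)$. This proves the claim. By \eqref{eq:union},
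\[
\E_{\omega'}Y\le(8N/\rho)^m\exp\big(-(1-1/m)^2G_Z+C_mZ\big).
\]

Finally, let $\omega\in\Omega$ and let $\omega'$ be its nearest grid point. Then $W(\omega)\le Y\le1$. The separation of $\omega$ and $\omega'$ satisfies $m(m-1)Js\le1/(4L)$. H\"older's inequality and Lemma~\ref{lem:lr}(a) with $t=m$ give
\[
\E_\omega Y\le(\E_{\omega'}Y)^{1-1/m}\Big(1-\frac1{4L}\Big)^{-L/m}\le2(\E_{\omega'}Y)^{1-1/m}.
\]
The lemma follows because $(1-1/m)^3\ge1-3/m$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:long}}
The statement about $R_0$ is part of Lemma~\ref{lem:green}. It suffices to prove \eqref{eq:main} for small $\epsilon$, with a fixed multiple of $\epsilon$ on the right. Throughout, $k$ is large in terms of $\eta$ and $\epsilon$.

\paragraph{Achievability.}
Fix $m\ge3/\epsilon$. Select the points by Lemma~\ref{lem:fekete} and the beampattern by Lemma~\ref{lem:build}. There are finitely many possible tuples, so this is a measurable rule. It gives
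\begin{equation}
\label{eq:ach}
\ln(R_0/R_L)\ge(1-\epsilon)G_Z-C_m\sqrt\kappa\,k-C_m\ln\big(N(1+L\Gamma)\big),
\end{equation}
where $C_m$ does not depend on $\kappa$. Let $M=C_m/\epsilon$.

If $G\ge Mk$, take $\kappa=1-\epsilon$. Then $Z\ge(1-2\epsilon)k$, and concavity gives $G_Z\ge(Z/k)^2G$. Also $C_m\sqrt\kappa k\le\epsilon G$.

If $G<Mk$, take a fixed $\kappa$ with $C_m\sqrt\kappa\le\epsilon$. Since $L\Gamma\ge LD\ge G$ and $Z\ge\kappa k/2$, concavity gives, for large $k$,
\[
Z\ln(1+ZL\Gamma)\ge Z\ln(1+ZG)\ge G\,\frac{Z\ln(1+ZMk)}{Mk}\ge G .
\]
Hence $G_Z\ge G$.

It remains to bound the last term of \eqref{eq:ach}. If $G=k\ln(1+kL\Gamma)$, then $\ln(1+L\Gamma)\le G/k$. If $G=LD$, then $\Gamma\le De^D$ gives $1+L\Gamma\le(1+G)(1+\gamma)$. In either case the term is at most $\epsilon G+K\ln(N+\gamma)$. This proves the lower bound on $\ln(R_0/R_L)$.

\paragraph{Converse for the term $LD$.}
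Let $P(\omega)=(LN)^{-1}\sum_l|\sv(\omega)\herm\xx_l|^2$ be the conventional beam power. Then
\[
\Lambda_\omega=\exp\{-LD+L\vartheta(P(\omega)-1)\}.
\]
Under noise alone, $P(\omega)$ is the average of $L$ independent unit exponentials. So $|P(\omega)-1|>t$ has probability at most $2e^{-Lt^2/4}$ for $t\le1$. The function $P-1$ is a trigonometric polynomial of degree less than $N$. By Bernstein's derivative inequality, its maximum modulus is at most twice its maximum modulus on $7N$ equally spaced points.

Take $t=2\sqrt{\ln(28N)/L}$. By the union bound, the event $\mathcal E=\{\min_\omega P(\omega)\ge1-2t\}$ has noise-only probability at least $1/2$. If $t>1$ this is trivial, since $P\ge0$. For any rule, $B^\circ=\E_*[B\mid\mathcal E]$ lies in $\adm$ by convexity. Jensen's inequality gives
\[
\E_\omega|B(e^{\ii\omega})|^2=\E_*\big[\Lambda_\omega|B(e^{\ii\omega})|^2\big]\ge\tfrac12e^{-LD-2L\vartheta t}\,|B^\circ(e^{\ii\omega})|^2 .
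\]
Maximizing over $\omega\in\Omega$ and using $\vartheta^2\le2D$, we obtain
\begin{equation}
\label{eq:conv1}
\ln(R_0/R_L)\le LD+6\sqrt{LD\ln(28N)}+\ln2 .
\end{equation}
The right side is at most $(1+\epsilon)LD+K\ln N$. This settles the case $G=LD$.

\paragraph{Converse for the term $k\ln(1+kL\Gamma)$.}
Suppose $G=k\ln(1+kL\Gamma)<LD$. Then $L\ge k$, because $D=\ln(1+\Gamma)$. Also $L\Gamma\ge k$, since otherwise concavity would give $G\ge L\Gamma\ln(1+k^2)\ge LD$. Thus $\rho=\sqrt{k/(L\Gamma)}$ satisfies $\rho\le1$ and $\Gamma\rho^2\le1$.

For any rule, let $B^\circ=\E_\Delta B\in\adm$ be its mean when the interferer is at $\Delta$. Write
\[
b(t)=B^\circ(e^{\ii(\Delta+t/N)})=\sum_n\beta_ne^{\ii tn/N}.
\]
By Lemma~\ref{lem:lr}(c),
\begin{equation}
\label{eq:local}
\sup_{\omega\in\Omega}\E_\omega|B(e^{\ii\omega})|^2\ge e^{-k}\max_{0\le t\le\rho}|b(t)|^2 .
\end{equation}

We first show that the WNG constraint forces a derivative of $b$ to be large. Let $r=\lceil(1+\epsilon)k\rceil$, with $\epsilon$ so small that $\tau=(1+\epsilon)\sqrt{1-\eta^2}<1$. Then $r\le N$. Put $f=(e^{-\ii n\Delta})_n$ and $p=\Pi_rf$. Lemma~\ref{lem:proj} with $h=1$ gives
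\[
\|f-p\|_N^2\to\sqrt{1-\tau^2}<\eta\qquad(k\to\infty).
\]
Since $\sum\beta_nf_n=B^\circ(1)=1$ and $\|\beta\|^2\le1/(\eta N)$,
\[
\Big|\sum_n\beta_np_n\Big|\ge1-\eta^{-1/2}\|f-p\|_N ,
\]
and the right side has a positive limit.

Write $p_n=\sum_{j<r}\alpha_j(n/N)^j$, and let $q=\lfloor N/r\rfloor\ge N/(2r)$. Since $\sum|p_n|^2\le N$, one of the $q$ disjoint progressions $\{\nu+qj:0\le j<r\}$, $0\le\nu<q$, has $|p_n|^2\le2r$ throughout. Its nodes $n/N$ lie in $[0,1]$ with spacing at least $1/(2r)$. Lagrange interpolation on them gives
\[
\sum_j|\alpha_j|\le\sqrt{2r}\sum_{j<r}\frac{(4r)^{r-1}}{j!\,(r-1-j)!}\le C^r .
\]
As $b^{(j)}(0)=\ii^j\sum\beta_n(n/N)^j$, some $j<r$ has $|b^{(j)}(0)|\ge C^{-r}$ when $k$ is large.

Now consider the Taylor polynomial of $u\mapsto b(\rho u)$ of degree $2r-1$. One of its coefficients has modulus at least $C^{-r}(\rho/r)^r$. Interpolation at $2r$ equally spaced nodes, as above, shows that its maximum modulus on $[0,1]$ is at least $C^{-r}(\rho/r)^r$, with a larger $C$. The Taylor remainder is at most $\eta^{-1/2}\rho^{2r}/(2r)!$, which is less than half of this for large $k$. Inserting the result in \eqref{eq:local} and using $R_0\le1$ gives
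\[
\ln(R_0/R_L)\le r\ln(r^2/\rho^2)+Cr\le r\ln(kL\Gamma)+Ck\le(1+3\epsilon)G .
\]
The last step uses $G\ge k\ln k^2$. This completes the proof. \qed

\subsection{Notch Depth vs INR and Snapshots for a Fixed Array}
For a fixed array the role of $k$ is played by an integer. Let $k_*$ be the largest $j$ such that, for every $\omega\in\Omega$, some $B\in\adm$ has a zero of order at least $j$ at $e^{\ii\omega}$. The largest WNG compatible with such a zero is $N-\|\Pi_j\sv(\omega)\|^2$, so
\begin{equation}
\label{eq:kstar}
k_*=\max\Big\{j:\ \max_{\omega\in\Omega}\|\Pi_j\sv(\omega)\|_N^2\le1-\eta\Big\}.
\end{equation}

\begin{theorem}
\label{thm:fixed}
Fix $N$, $\Delta$ and $\eta$ with $k_*\ge1$. There are constants $c,C>0$, depending only on these three parameters, such that for all $\sigma_1^2>0$ and all $L\ge1$ with $L\ne k_*$,
\[
c\,(1+L\Gamma)^{-\min(L,k_*)}\le R_L\le C\,(1+L\Gamma)^{-\min(L,k_*)} .
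\]
For $L=k_*$ the same holds with the upper bound multiplied by $\ln(2+\Gamma)$. The upper bounds are attained by a rule that does not use the INR.
\end{theorem}

\begin{proof}
There is $\omega_0\in\Omega$ at which no member of $\adm$ has a zero of order $k_*+1$. By compactness, every $B\in\adm$ has an angular derivative at $\omega_0$, of order at most $k_*$, whose modulus is at least $c$. Take an interval in $\Omega$ with endpoint $\omega_0$ and length $h\le h_0$. If $h_0\le1/N$ is small enough, Taylor's formula and the equivalence of norms on polynomials of degree at most $k_*$ show that $\max|B|\ge ch^{k_*}$ on this interval. Apply this to $\E_{\omega_0}B$ with $h=h_0(1+L\Gamma)^{-1/2}$. Lemma~\ref{lem:lr}(c) gives
\[
R_L\ge c(1+L\Gamma)^{-k_*}.
\]
Also $\Lambda_\omega\ge(1+\gamma)^{-L}$ and $\E_*B\in\adm$, so Jensen's inequality gives $R_L\ge(1+\gamma)^{-L}R_0$. Since $1+\gamma\le e(1+\Gamma)$, this is the required lower bound when $L<k_*$.

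For the upper bound, it is enough to estimate the direction from two sensors. Let $\hat\omega=\arg\sum_lx_{l,0}^*x_{l,1}$. The likelihood of the data on these two sensors is a decreasing function of the distance from $\hat\omega$. If $|\hat\omega-\omega|>t$ with $t\le\pi/2$, then one of the directions $\omega\pm2t$ is at least as likely as $\omega$. Let $J_2\ge c\Gamma$ be the value of $J$ for two sensors. Markov's inequality and Lemma~\ref{lem:lr}(a) with exponent $1/2$ bound the probability of this event by $2(1+J_2\sin^2t/4)^{-L}$. Hence
\[
\Pr\nolimits_\omega(|\hat\omega-\omega|>t)\le2(1+c\Gamma t^2)^{-L}\qquad(0<t\le\pi).
\]
Move $\hat\omega$ to the nearest point of $\Omega$, which at most doubles the error. Use the polynomial of least norm with $B(1)=1$ and a $k_*$-fold zero at that point. It is admissible, and $|B(e^{\ii\omega})|\le C|\hat\omega-\omega|^{k_*}$. Therefore
\[
R_L\le C\int_0^1u^{k_*-1}(1+c\Gamma u)^{-L}du .
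\]
The integral is at most one. For $L>k_*$, extending it to infinity gives the bound
\[
\frac{(c\Gamma)^{-k_*}(k_*-1)!}{(L-1)\cdots(L-k_*)}\le C(L\Gamma)^{-k_*}.
\]
For $L<k_*$, apply $1+c\Gamma u\ge u(1+c\Gamma)$ to all $L$ factors. For $L=k_*$, apply it to $L-1$ factors and integrate the last one, which produces the logarithm.
\end{proof}

\subsection{Notch Depth vs Wavefront Uncertainty}
Both theorems rely on the interferer being exactly a plane wave. The next bound applies when its steering vector may be perturbed in any direction.

\begin{proposition}
\label{prop:uncal}
Let the steering vector be $\sqrt N\ev$, where $\ev$ ranges over the unit vectors whose separation from a given unit vector $\ev_1$ is at most $s_0\le1/2$. Every data dependent weight vector that has unit look gain and is integrable under $\ev_1$ satisfies
\[
\sup_{\ev}\ \E_{\ev}\,N|\wt\herm\ev|^2\ge\min\Big\{\frac{s_0}2,\ \frac1{8L\gamma}\Big\}.
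\]
\end{proposition}

\begin{proof}
The mean $\wt^\circ=\E_{\ev_1}\wt$ has unit look gain, so $\|\wt^\circ\|^2\ge1/N$. Let $s=\min\{s_0,1/(4L\gamma)\}$ and $\ev=\sqrt{1-s}\,\ev_1+\sqrt s\,{\bf u}$. Here ${\bf u}$ is a unit vector orthogonal to $\ev_1$, parallel to the component of $\wt^\circ$ orthogonal to $\ev_1$ if that component is nonzero. Choose its phase so that the two terms of $(\wt^\circ)\herm\ev$ add in phase. Then $N|(\wt^\circ)\herm\ev|^2\ge Ns\|\wt^\circ\|^2\ge s$. Since $J\le\gamma$, Lemma~\ref{lem:lr}(c) bounds the mean notch depth at $\ev$ below by $s(1-2Js)^L\ge s/2$.
\end{proof}

\section{Examples and Discussions}
\label{sec:disc}
The simulations in \cite{tbw} use $N=50$ and an interferer at $\cos\theta=0.06$, near the peak of the first conventional sidelobe. Take this as the edge of the guard sector, so that $\Delta=0.06\pi$, and take $\eta=1/2$. Evaluating the projections in \eqref{eq:kstar} at $\omega=\Delta$ gives the following values.

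\begin{center}
\begin{tabular}{l|cccc}
Order $j$ of the zero & 1 & 2 & 3 & 4\\ \hline
$\|\Pi_j\sv(\Delta)\|_N^2$ & 0.045 & 0.051 & 0.221 & 0.624\\
WNG loss (dB) & 0.20 & 0.23 & 1.08 & 4.25
\end{tabular}
\end{center}

For $j=3$ the squared projection stays below $0.45$ on all of $\Omega$, so $k_*=3$. By Theorem~\ref{thm:fixed}, the best mean notch eventually deepens by 30 dB per decade of snapshots. Its asymptotic slope in INR is 10, 20 and 30 dB per decade for one, two and at least three snapshots, respectively. At high enough INR, three snapshots therefore give a deeper mean notch than the ensemble MVDR beamformer. This is possible because MVDR minimizes the total output power, of which the leakage is only a small part.

The RMT regime underlying \cite{tbw} holds $\gamma=N\sigma_1^2$ fixed while $N/L$ tends to a positive constant. Let $\Delta$ and $\eta$ also be fixed. Then $G=LD$ for large $N$, and Theorem~\ref{thm:long} gives
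\[
R_L=R_0\,e^{-(1+o(1))LD}.
\]
On average each snapshot is worth $4.34D$ dB, which is about 15.7 dB at $\gamma=100$. The rate does not depend on $\eta$, so it is available at an arbitrarily small fixed WNG loss. It is positive for every $\gamma$, including the range $\gamma\le\sqrt{N/L}$ where the sample principal eigenvector is asymptotically orthogonal to the interferer.

If instead the sensor level INR $\sigma_1^2$ is held fixed in this limit, then $D\sim\ln N$ and $\ln(1+kL\Gamma)\sim3\ln N$. The theorem becomes
\[
\ln(1/R_L)\sim\min\{L,3k\}\,\ln N .
\]
The optimal curve has one breakpoint, at $L=3N\sin(\Delta/2)\sqrt{1-\eta^2}$ to leading order. Below it the notch is limited by the number of snapshots. Above it the notch is limited by the number of zeros that the array can afford.

In its operating range, the DL-MVDR model of \cite{tbw} reduces to approximately $1/(L\gamma s)$, where $s$ is the separation between the look direction and the interferer. For a sidelobe interferer this is within a constant factor of the term $1/(8L\gamma)$ in Proposition~\ref{prop:uncal}. The 10 dB slopes of that model are thus the best that can be guaranteed for an uncertain wavefront.

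The same proposition shows that calibration errors put a floor under the steeper curves derived here. A deeper notch also adds little SINR once the leakage is below the noise, so these results are consistent with the $1/L$ law of \cite{cheng}. The constants in the two theorems have not been optimized, and the rule \eqref{eq:fekete} is an exhaustive search. No simulations are reported, and we make no claim about the snapshot count at which these rules overtake DL-MVDR.

\section{Conclusion}
\label{sec:concl}
For one plane wave interferer outside a guard sector on a calibrated ULA, the minimax mean notch depth under a WNG floor is governed by two quantities. One is the chance that the training data resemble noise alone. The other is the number of zeros that the WNG floor allows. Together they determine the depth in dB to leading order for long arrays with known INR, under the conditions of Theorem~\ref{thm:long}. They also determine the exact slopes in snapshots and INR for a fixed array. These slopes can be several times steeper than the 10 dB per decade of the DL-MVDR model, which cannot be improved in the worst case when the wavefront is uncertain.

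\end{document}
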